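# PERIODIC ORTHOGONAL DECOMPOSITIONS OF REGULAR ONE-INTERVAL LAWS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a probability measure *periodic* if it is determined by a finite recursion of boolean and orthogonal convolutions of one- and two-point laws. Equivalently, it is the root spectral measure of a Jacobi matrix on a tree with finitely many cone types. Such measures have algebraic Cauchy transforms, and we study the converse. We find an obstruction off the physical sheet, on the real arcs along which the Cauchy transform continues past the edges of the support. For laws with density $R(x)\sqrt{(b-x)(x-a)}$, where $R$ is analytic and positive on $[a,b]$, this leads to necessary and sufficient conditions for the existence of an irreducible recursion, and of an eventually irreducible one. For these laws it also settles the problem for arbitrary recursions, provided that the two arcs do not return over the support. For instance, if $R$ is a polynomial, the law is periodic if and only if $R$ has no zero on the whole real line.

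## 1. Introduction

Let $G_\mu$ be the Cauchy transform of a compactly supported probability measure $\mu$ on $\mathbb R$, and let $K_\mu=z-1/G_\mu$. The boolean convolution $\uplus$ adds $K$-transforms [17]. Lenczewski [13] introduced the orthogonal convolution,
$$K_{\mu\vdash\nu}(z)=K_\mu(z-K_\nu(z)),$$
and showed that the free additive convolution decomposes into these two operations:
$$\mu\boxplus\nu=\sigma_1\uplus\sigma_2,\qquad \sigma_1=\mu\vdash\sigma_2,\qquad \sigma_2=\nu\vdash\sigma_1. \tag{1.1}$$
This decomposition is infinite when written out, but it is governed by a finite recursion. He also observed [13, Corollary 8.5] that the Jacobi continued fraction decomposes *every* compactly supported law into an infinite orthogonal convolution of two-point laws. One is led to ask which laws admit a decomposition governed by a finite recursion.

Put $\beta_c=\frac12(\delta_{-\sqrt c}+\delta_{\sqrt c})$. For a finite set $I$ and numbers $a_i\in\mathbb R$, $c_{ij}\ge0$, consider
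$$\mu_i=\delta_{a_i}\uplus\biguplus_{j\in I}(\beta_{c_{ij}}\vdash\mu_j),\qquad i\in I. \tag{1.2}$$
In terms of $g_i=G_{\mu_i}$, this is the periodic branched continued fraction
$$g_i(z)=\frac{1}{z-a_i-\sum_j c_{ij}g_j(z)},\qquad i\in I. \tag{1.3}$$
We call the laws $\mu_i$ obtained in this way *periodic*. They are exactly the root spectral measures of Jacobi matrices on trees with finitely many cone types. Equation (1.3) is also known as the vector Dyson equation.

The direct problem has been studied extensively. The functions $g_i$ are algebraic [3,4,14]. Their behaviour at the edge of the spectrum is treated in [12,14], absolutely continuous spectrum in [11], and local shapes of the density in [2,9]. Decompositions of type (1.1) are developed further in [1,10]. Closest to the inverse problem is the theorem of Banderier and Drmota [5] that positive polynomial systems have only dyadic critical exponents. That restriction is local, and it says nothing about a law with square root edges. We know of no earlier converse theorem for (1.3) comparable to that of Soittola [16] for positive rational series.

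In this paper we prove such a theorem for *regular* laws. After an affine change of variable, these are the laws with density
$$\frac1{2\pi}R(x)\sqrt{4-x^2}\quad\text{on }[-2,2],\qquad R\text{ analytic and positive on }[-2,2]. \tag{1.4}$$
Suppose that $G_\mu$ is algebraic. Move along the real axis from $+\infty$ to the branch point $2$, and then keep following the real points of the Riemann surface, now on another sheet, until $z$ next becomes infinite. Call this second part of the path $\gamma_+$, and define $\gamma_-$ in the same way at $-2$. The function $z$ need not be monotone on these arcs. We say that they *escape* if $|z|>2$ on both. In that case $R$ continues meromorphically along them. The function $K_\mu-K_\mu(\infty)$ is again the Cauchy transform of a density of the form (1.4), with a factor $R_1$ in place of $R$. For a regular law $\mu$ we prove the following (Theorem 8.1).

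* The law comes from an irreducible system (1.3) if and only if $G_\mu$ is algebraic, the arcs escape, and $R$ is positive and bounded on them.
* It comes from an eventually irreducible system if and only if $G_\mu$ is algebraic, the arcs escape, and on neither arc does $R_1$ have a zero before its first pole.
* If $G_\mu$ is algebraic and the arcs escape, then the last condition on $R_1$ is necessary and sufficient for $\mu$ to be periodic at all.

Thus the answer depends on the sign of the continued density far from the support. The law with $R=1+\varepsilon x$ is not periodic, however small $\varepsilon\neq0$ is. The law with $R$ proportional to $1+\varepsilon x+\varepsilon x^2$ is periodic for small $\varepsilon>0$.

Section 2 fixes notation. Section 3 proves the necessary conditions, for which regularity is not needed. Sufficiency is obtained in stages. Section 4 treats a class of rational functions $R$ by a polynomial version of Egyptian fractions. Section 5 passes to algebraic functions which are unramified along the arcs. Section 6 deals with poles on the arcs. In Section 7 a recursion of type (1.1) is used to straighten arbitrary escaping arcs and to make the system irreducible. The main theorem and examples are in Section 8.

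## 2. Preliminaries

The elements of $I$ in (1.3) are called *types*. We say that $j$ is a *child* of $i$ if $c_{ij}>0$. Descendants are defined by iteration.

**Definition 2.1.** A system is *irreducible* if every type is a descendant of every type. It is *eventually irreducible* if some nonempty set of types, the *core*, is closed under passing to children, is irreducible, and contains all cycles.

System (1.3) has a unique solution in power series in $1/z$ without constant term. This solution is algebraic by the Jacobian criterion [3, Proposition 2.4.2]. Attach to a vertex of type $i$ the potential $a_i$ and one child of each type $j$ with $c_{ij}>0$, joined to it by an edge of weight $\sqrt{c_{ij}}$. Then $\mu_i$ is the spectral measure of the resulting tree at a root of type $i$. Iterating (1.3) from $g^{(0)}=0$ gives the *convergents* $g_i^{(n)}$. They are the Cauchy transforms of the spectral measures of the truncated trees, and these measures tend weakly to $\mu_i$.

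Let $\mathcal K$ be the set of all functions $k=\sum\alpha_ig_i$ with $\alpha_i\ge0$, taken over all systems. It is a convex cone, invariant under dilations of $z$. Types with $\alpha_i>0$ are called *leading*. We always discard types which are neither leading nor descendants of leading types. Put $k_\mu=K_\mu-K_\mu(\infty)$. Then $\mu$ is periodic if and only if $k_\mu\in\mathcal K$. By uniqueness, if finitely many series $v_l$ without constant term satisfy
$$1/v_l=z-a_l-k_l-\sum_{l'}c_{ll'}v_{l'},\qquad k_l\in\mathcal K,\quad c_{ll'}\ge0, \tag{2.1}$$
then they all belong to $\mathcal K$.

**Proposition 2.1.** *Periodic laws include the finitely supported ones, and are closed under $\uplus$, $\vdash$ and $\boxplus$.*

*Proof.* Finite Jacobi fractions are systems, and closure under $\uplus$ is clear. For $\mu\vdash\nu$, substitute $z-K_\nu$ for $z$ in a system for $k_\mu$. For (1.1), substitute $z-K_{\sigma_2}$ in a system for $k_\mu$ and $z-K_{\sigma_1}$ in a system for $k_\nu$. Together the two sets of equations have the form (1.3). ∎

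We write $z=t+1/t$ with $t$ in the unit disc $\mathbb D$. Thus $t=1/(z-t)\in\mathcal K$ is the Cauchy transform of the semicircle law. A function is called *real* if it commutes with conjugation. If $f(t)$ is real and holomorphic near $\overline{\mathbb D}$, put
$$R_f(t+1/t)=\frac{f(t)-f(1/t)}{t-1/t}. \tag{2.2}$$
If also $f(0)=0$, then $f$ is the Cauchy transform of $\frac1{2\pi}R_f(x)\sqrt{4-x^2}\,dx$. Expansion in Chebyshev polynomials shows that every real-analytic function on $[-2,2]$ occurs as $R_f$.

**Definition 2.2.** Such a function $f$, with $f(0)=0$, is *regular* if $R_f>0$ on $[-2,2]$.

A regular $f$ has no zero in $\overline{\mathbb D}$ except a simple one at $0$. It increases on $[-1,1]$, and $f'(\pm1)=R_f(\pm2)>0$. One step of its Jacobi fraction gives
$$f=\frac{c}{z-a-f_1},\qquad c\,R_f=f(t)f(1/t)\,R_{f_1}, \tag{2.3}$$
where $c>0$, $|a|<2$, and $f_1$ is again regular. We say that $f_1$ is obtained from $f$ by *stripping*.

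A finite family of algebraic Cauchy transforms generates, together with $z$, the function field of a compact Riemann surface $S$ with a conjugation. The real points of $S$ form disjoint circles. Let $O$ be the circle through the given branch at infinity. Let $b$ be the largest point of the supports. The given branches identify $(b,\infty)$ with an arc of $O$, which we call *physical*.

**Definition 2.3.** Follow the physical arc from $\infty$ to its end over $b$, and continue along $O$. The open arc from this end to the next pole of $z$ is denoted $\gamma_+$. The arc $\gamma_-$ is defined symmetrically. Both are oriented away from their edges.

Statements about $\gamma_-$ follow from those about $\gamma_+$ by the reflection $f(z)\mapsto-f(-z)$. We shall give proofs for $\gamma_+$ only. The phrase "before the first pole" refers to the whole arc if there is no pole.

If $f$ is regular and algebraic, then $(z,f)$ separates points near $\overline{\mathbb D}$, by (2.2). So $t$ is a coordinate on a disc in $S$ of radius larger than $1$. In general, a *frame* is a compact Riemann surface with a conjugation, a real meromorphic function $z$, and a real coordinate disc of radius larger than $1$ on which $z=t+1/t$. Its arcs $\gamma_\pm$ begin at $t=\pm1$. The frame is *escaping* if $|z|>2$ on both arcs. In that case, for $p\in\gamma_\pm$, let $t^*\in(-1,1)$ be the point with $z(t^*)=z(p)$. Then
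$$R_f(p)=\frac{f(p)-f(t^*)}{1/t^*-t^*} \tag{2.4}$$
continues (2.2) meromorphically along the arcs, including their far ends. On the arcs it has the same poles as $f$.

We use the Runge–Mergelyan theorem on Riemann surfaces [7,15] in the following form.

**Theorem 2.2.** *Let $Z\ne S$ be a compact set, invariant under conjugation, whose complement has finitely many components. Let $f_0$ be a real function which is meromorphic near finitely many points $q_j\in Z$, and is otherwise continuous on $Z$ and holomorphic in its interior. For all $M$ and $\varepsilon>0$ there is a real meromorphic $f$ on $S$ such that*
$$|f-f_0|\le\varepsilon\prod_j\operatorname{dist}(\cdot,q_j)^M\quad\text{on }Z.$$

To deduce this from the usual statement, subtract a function with the required jets at the $q_j$, and divide by one whose only zeros on $Z$ are zeros of order $M$ at the $q_j$. Averaging with the conjugate makes the approximant real.

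## 3. Necessary conditions

We begin with the familiar minimality property of positive systems. Values of Cauchy transforms at real points are understood as limits from the right.

**Lemma 3.1.** *Suppose that $x\in\mathbb R$ and positive numbers $y_i$ satisfy $1/y_i=x-a_i-\sum_jc_{ij}y_j$ for all $i$. Then every $\mu_i$ is supported in $(-\infty,x]$, and $g_i(x)\le y_i$. If equality holds for one type, it holds for its descendants.*

*Proof.* By induction, the convergents $g_i^{(n)}$ have no poles on $[x,\infty)$ and are at most $y_i$ there. The first two claims follow in the limit. If $y_i=g_i(x)$, then $\sum_jc_{ij}(y_j-g_j(x))=0$, which gives the third. ∎

**Theorem 3.2.** *Let $0\ne k\in\mathcal K$, let $b$ be the largest point of the support of its measure, and assume that $k(b)<\infty$. Denote by $k^\circ$ the physical branch on $[b,\infty)$.*

*(i) At every point $p\in\gamma_+$ before the first pole of $k$ we have $z(p)\ge b$ and $k(p)\ge k^\circ(z(p))$. The second inequality is strict if $z(p)>b$.*

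*(ii) If the system is eventually irreducible, then $z>b$ on all of $\gamma_+$.*

*(iii) If the system is irreducible, then $0<k\le C(1+|z|)$ on $\gamma_+$.*

*Proof.* If $\mu_i$ is supported in $(-\infty,b]$, then $g_i>0$ on $(b,\infty)$. Hence $\sum_jc_{ij}g_j$ is holomorphic and real there, and smaller than $z-a_i$. It follows that all $\mu_i$ are supported in $(-\infty,b]$ and that all $g_i(b)$ are finite.

Put $J(x)=(g_i(x)^2c_{ij})$. For $x>b$, differentiation gives $(1-J)(-g')=(g_i^2)_i$ with $-g'>0$. So $J(x)$ has spectral radius less than $1$, and the solution set of (1.3) is a smooth curve near $(x,g(x))$. Let $\widetilde S$ be the Riemann surface of the whole family $(g_i)$. It is the normalization of its image under $(z,g)$. Therefore the only point of $\widetilde S$ with coordinates $(x,g(x))$ is the physical one.

Follow the arc $\widetilde\gamma_+$ of $\widetilde S$, stopping at the first pole of $k$ if there is one. Call this open arc $\Gamma$. At its beginning all $g_i$ are finite and positive. As long as this persists, Lemma 3.1 gives $z\ge b$ and bounds each $g_i$ from below by its physical value. The leading types are bounded above by $k/\alpha_i$, and a child $j$ of $i$ is bounded above by $(z-a_i)/c_{ij}$. Hence all $g_i$ stay finite and positive on $\Gamma$, and $k\ge k^\circ(z)$ there.

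Suppose that equality holds at a point of $\Gamma$ with $z>b$. By Lemma 3.1, all $g_i$ have their physical values there, so the point lies on the physical arc. This is impossible, since $\Gamma$ could reach that arc only through a pole of $z$.

Now project $\Gamma$ to the real circle of the surface of $k$. The projected path starts at the edge, never enters the physical arc, and ends at a pole of $z$ or $k$. It therefore covers the part of $\gamma_+$ before the first pole of $k$. This proves (i).

For (ii), note that all types are rational functions of $z$ and the core types. Some core type is singular at $b$, since otherwise $k$ would be holomorphic there. From now on restrict the equations to the core. Every core type is a child of a core type. So the bounds above show that the core types are positive and at most $C(1+|z|)$ on all of $\widetilde\gamma_+$, and that $z\ge b$ there.

The irreducible matrix $J(b)$ has spectral radius $1$, since otherwise the implicit function theorem would continue the solution across $b$. Let $y\ge g(b)$ be a positive solution at $z=b$. Then $\delta=y-g(b)$ satisfies
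$$\delta_i=y_ig_i(b)\sum_jc_{ij}\delta_j.$$
If $\delta\ne0$, then all $\delta_i>0$, so the matrix $(y_ig_i(b)c_{ij})$ has spectral radius $1$. But this matrix dominates $J(b)$ and differs from it, contradicting the Perron–Frobenius theorem. Thus $y=g(b)$.

Moreover, $1-J(b)$ has corank one, and its positive left null vector is not orthogonal to $(g_i(b)^2)_i$. The solution set is therefore a smooth curve at $(b,g(b))$, and the edge is the only point of $\widetilde S$ with these coordinates. Hence $z>b$ on $\widetilde\gamma_+$. Its projection starts into $\gamma_+$ and never returns to the edge, so it covers $\gamma_+$. This proves (ii) and (iii). ∎

**Remark 3.1.** The theorem applies to $k_\mu$ for every periodic law $\mu$ whose largest support point $b$ is not isolated. Indeed, $K_\mu(x)<x$ for $x>b$, so $k_\mu(b)$ is finite.

## 4. Rational densities

If a polynomial $P$ is positive on $[-2,2]$, then the Jacobi parameters of the weight $\sqrt{4-x^2}/P(x)$ are eventually those of the semicircle law. This is the Bernstein–Szegő theorem [19, Theorem 2.6]. So a regular function $f$ with $R_f=1/P$ belongs to $\mathcal K$. We now determine a large class of sums of such functions. The argument starts from the greedy step for Egyptian fractions [18], but it terminates for a different reason.

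**Lemma 4.1.** *Let $A$ and $B$ be polynomials, positive on $\mathbb R$, with $\deg A<\deg B$. Then $A/B$ is a finite sum of reciprocals of polynomials positive on $\mathbb R$.*

*Proof.* The case of constant $A$ is trivial. Write $A=A'A''$ with $A''$ quadratic. If $A'/B=\sum1/P_j$, then positivity forces $\deg P_j\ge4$. By induction, it is therefore enough to treat $\deg A=2$ and $\deg B\ge4$. We may assume that $A=x^2+1$ and that $B$ is monic.

There is one situation in which we can stop. Let $\zeta$ be a root of the quadratic $A$. Suppose that $B$ has positive divisors $d_j$ such that $0$ is in the convex hull of the numbers $d_j(\zeta)$. Then a convex combination $\sum\alpha_jd_j$ equals $AH$ with $H$ a positive polynomial, and
$$\frac AB=\sum_j\frac{\alpha_j}{H\cdot(B/d_j)}. \tag{4.1}$$

We reach this situation by the following steps, starting from $(A_0,B_0)=(A,B)$. Divide with remainder, $B_k=A_kQ_k+r_k$, choose $c_k>0$, and put
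$$A_{k+1}=A_k-r_k/c_k,\qquad P_k=Q_k+c_k,\qquad B_{k+1}=B_kP_k.$$
Then
$$A_kP_k=B_k+c_kA_{k+1},\qquad \frac{A_k}{B_k}=\frac1{P_k}+c_k\frac{A_{k+1}}{B_{k+1}}. \tag{4.2}$$

Let $M_k=\max_{|x|\le3}|B_k|$. As long as the coefficients of $A_k$ are within $1/10$ of those of $x^2+1$, the coefficients of $r_k$ and the values of $Q_k$ on $|x|\le3$ are $O(M_k)$. Take $c_k=L2^kM_k$ with a large absolute constant $L$. Then all $A_k$ remain in this neighbourhood, and the same is true if a larger $c_k$ is used at some step. In particular $A_k$ and $P_k$ are positive. Moreover, $M_{k+1}\le C2^kM_k^2$.

We claim that the roots of all $B_k$ and $Q_k$ lie in one disc $|x|<r$. For $r\ge3$ let $m_k=\inf_{|x|\ge r}|B_k(x)|/|x|^2$. If $m_k\ge8c_k$, then (4.2) gives
$$|P_k|\ge m_k/4\ge2c_k\qquad\text{on }|x|\ge r.$$
So $Q_k$ has no root there, and
$$\frac{m_{k+1}}{M_{k+1}}\ge\frac1{4C2^k}\Big(\frac{m_k}{M_k}\Big)^2.$$
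Since $\deg B\ge4$, we can choose $r$ so that $m_0/M_0\ge8(L+C)$. Induction then gives $m_k/M_k\ge2^km_0/M_0$, which proves the claim.

Take $k$ large, so that $n=\deg Q_k=2^k(\deg B-2)$ is large. Since $M_k\le(2r)^{n+2}$, we may use $c_k=(10r)^n$ at this step. On $|x|\ge8r$, the branch of $Q_k^{1/n}$ asymptotic to $x$ satisfies $|Q_k^{1/n}-x|<2r$. By Rouché's theorem, for every $\xi$ with $\xi^n=-c_k$, the equation $Q_k^{1/n}(w)=\xi$ has a solution with $|w-\xi|<2r$. These solutions are distinct roots of $P_k$. Those with $\pi/6\le\arg\xi\le\pi/3$ number at least $n/12-1$, and they satisfy
$$\Re w\ge3r,\qquad \Im w\ge3r,\qquad |w|\le12r.$$

Let $\zeta$ be the root of $A_{k+1}$ in the upper half-plane, and put $q_w=(x-w)(x-\bar w)$. Then
$$\Im q_w(\zeta)=2\,\Im\zeta\,(\Re\zeta-\Re w)\le-r,\qquad |q_w(\zeta)|\le(14r)^2.$$
So the arguments of the $q_w(\zeta)$ lie in a compact subset of $(-\pi,0)$ independent of $k$. For large $k$, the values at $\zeta$ of the successive products of the $q_w$ make a full turn around $0$, in steps smaller than $\pi$. Hence (4.1) applies to $A_{k+1}/B_{k+1}$, and (4.2) completes the proof. ∎

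**Corollary 4.2.** *If $f$ is regular and $R_f$ is a rational function which is finite and positive on $\mathbb R$ and vanishes at infinity, then $f\in\mathcal K$.*

## 5. Unramified continuations

Let $X=\overline{\mathbb D}\cup\mathbb R\cup\{\infty\}$ in the $t$-sphere. Denote by $\mathcal N$ the set of real algebraic functions which are single-valued and meromorphic near $X$. For $h\in\mathcal N$, formula (2.2) makes sense on the whole extended real line.

Let $\mathcal U\subset\mathcal N$ consist of the functions which are holomorphic near $X$, vanish at $0$ and $\infty$, and satisfy
$$\inf_{x\in\mathbb R}(1+x^2)R_h(x)>0.$$
By Cauchy's estimates, $\mathcal U$ is stable under perturbations in $\mathcal N$ which vanish at $0$ and $\infty$ and are small enough on a fixed neighbourhood of $X$. Its rational elements belong to $\mathcal K$ by Corollary 4.2.

**Proposition 5.1.** *We have $\mathcal U\subset\mathcal K$.*

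*Proof.* We use the reference functions
$$k_0=\frac{3t}{2+t^2},\qquad m=\frac1{z-k_0}=\frac{t(2+t^2)}{2+t^4}.$$
Here $R_{k_0}=3/(1+2x^2)$, so $k_0\in\mathcal U$. The function $m$ has no pole on $X$, and its only zeros there are simple ones at $0$ and $\infty$.

Let $h\in\mathcal U$ have degree $N>1$ over $\mathbb C(t)$, and let $S$ be the surface of $\mathbb C(t,h)$. Over a small symmetric neighbourhood $W$ of $X$, the surface splits into the sheet $W'\cong W$ of the given branch and the remaining part $W''$. We shall shrink $W$ finitely many times without comment.

*Step 1: generators which are small on $W'$ and large on $W''$.* Let $\mathcal O$ be the principal ideal domain of real rational functions without poles on $X$. Let $\mathcal B$ be the ring of real meromorphic functions on $S$ without poles over $X$. It is the integral closure of $\mathcal O$, and so has an $\mathcal O$-basis $\beta_1=1,\beta_2,\dots,\beta_N$. After adding constants, we may assume that no $\beta_j$ vanishes over $\overline W$. These functions are also a basis for the holomorphic functions over $W$, and the coefficients depend continuously on the function. Choose $0\ne d\in\mathcal O$ with $dh\in\mathcal B$.

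Theorem 2.2 provides $e_n\in\mathcal B$ and numbers $\lambda_n\to\infty$ such that, uniformly,
$$e_n\to1\ \text{ on }W'',\qquad \frac{\lambda_ne_n}{dm^8}\to0\ \text{ on }W'.$$
Suppressing the index $n$, define
$$\kappa_j=\frac{\lambda_ne_n\beta_j}{dm^5},\qquad y_j^\pm=m\pm\kappa_j,\qquad s_y=z-\frac1y\quad\text{for }y\in\{y_j^\pm\}.$$
On $W'$ we have $\kappa_j/m^3\to0$, and therefore $(s_y-k_0)/m\to0$. On $W''$ we have
$$\frac m{y_j^\pm}=\frac{dm^6}{dm^6\pm\lambda_ne_n\beta_j}\to0.$$
Consequently, if $s$ is $h$ or one of the $s_y$, then for large $n$ the function $dms$ belongs to $\mathcal B$ and is bounded over $W$ uniformly in $n$.

*Step 2: expansion with small rational coefficients.* Fix $b_j\in\mathcal O$ close to $\beta_j$ on $W'$. For large $n$, the functions $b_j+e_n(\beta_j-b_j)$ are close to $\beta_j$ on both $W'$ and $W''$. They therefore form another basis of $\mathcal B$, with transition matrix close to the identity. As $\beta_1=1$, we obtain
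$$dms=c_0+\sum_{j=1}^Nc_je_n\beta_j,$$
with coefficients in $\mathcal O$ bounded on $W$ uniformly in $n$. Dividing by $dm$ gives
$$s=A_s+\sum_jC_{s,j}\kappa_j,\qquad C_{s,j}=m^4c_j/\lambda_n, \tag{5.1}$$
where $A_s$ is rational. Reading (5.1) on $W'$ shows that $A_s$ is holomorphic on $W$ and vanishes at $0$ and $\infty$. It also shows that $A_h\to h$ and $A_{s_y}\to k_0$ there.

*Step 3: closing the system.* Fix $\varepsilon>0$ so small that, with $E=2N(\varepsilon m+\varepsilon^2m^3)$, both $h-E$ and $k_0-E-\varepsilon m$ lie in $\mathcal U$. Put
$$u_{s,j}^\pm=m\pm\frac{C_{s,j}}{4\varepsilon^2m}.$$
For each of these rational functions $u$ we have $(z-1/u-k_0)/m\to0$. Hence $z-1/u\in\mathcal K$ for large $n$. For each such $u$ and each $y\in\{y_j^\pm\}$, set
$$w(u,y)=u+\varepsilon u^2y,\qquad v(u,y)=\frac y{1+\varepsilon uy}.$$
Hua's identity [8], which is easily checked here, says that
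$$\frac1{w(u,y)}=\frac1u-\varepsilon v(u,y),\qquad \frac1{v(u,y)}=z-(s_y-\varepsilon u). \tag{5.2}$$
Since $\varepsilon^2\big((u_{s,j}^+)^2-(u_{s,j}^-)^2\big)=C_{s,j}$, equation (5.1) becomes
$$s=B_s+\varepsilon\sum_j\big(w(u_{s,j}^+,y_j^+)+w(u_{s,j}^-,y_j^-)\big), \tag{5.3}$$
where
$$B_s=A_s-\sum_j\Big(2\varepsilon m+\varepsilon^2m\big((u_{s,j}^+)^2+(u_{s,j}^-)^2\big)\Big).$$
The rational functions $B_h$ and $B_{s_y}-\varepsilon u$ tend to $h-E$ and $k_0-E-\varepsilon m$, respectively. For large $n$ they lie in $\mathcal U$, and hence in $\mathcal K$.

Fix such an $n$, and insert (5.3) into (5.2). We obtain equations of the form (2.1) for the finitely many functions $v(u,y)$ and $w(u,y)$. So these functions belong to $\mathcal K$, and (5.3) with $s=h$ gives $h\in\mathcal K$. ∎

**Corollary 5.2.** *Let $h\in\mathcal N$ be regular, with $R_h$ finite and positive on $\mathbb R$ and $R_h(\infty)=1$. Then $h\in\mathcal K$.*

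*Proof.* Write $1/R_h=1+\lambda/x+O(x^{-2})$. For small $\eta>0$ put $\kappa=\lambda\eta/(1-\eta)$ and
$$u=\Big(z-t-\frac{1-\eta}{z+\kappa}\Big)^{-1}=\frac{t(1+\kappa t+t^2)}{1+\kappa t+\eta t^2}.$$
This function belongs to $\mathcal K$ and has no pole on $X\setminus\{\infty\}$. With $\xi=x+\kappa$ and $M=(1-\eta)^2/\eta$, a computation gives
$$\eta R_u=\frac{\xi^2}{\xi^2+\lambda\xi+M},\qquad R_h-\eta R_u=R_h\,\frac{M-(\xi^2/R_h-\xi^2-\lambda\xi)}{\xi^2+\lambda\xi+M}.$$
The expression in parentheses is bounded on $\mathbb R$ uniformly in small $\eta$, while $M\to\infty$ as $\eta\to0$. So for small $\eta$, the function $R_h-\eta R_u$ lies between two positive multiples of $1/(1+x^2)$. Hence $h-\eta u\in\mathcal U$. ∎

## 6. Splitting and stripping

Throughout this section we work on an escaping frame. All functions are real and meromorphic on it.

**Definition 6.1.** A regular function $f$ is *admissible* if on neither arc does $R_f$ have a zero before its first pole. It is *reduced* if $f>f(1)$ on $\gamma_+$, $f<f(-1)$ on $\gamma_-$, and $f-z$ is bounded on both arcs.

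Zeros which come after a pole can be removed by passing to two summands.

**Lemma 6.1.** *Let $f$ be admissible. Assume that the two arcs have different far ends, or that $f$ has a pole on each of them. Then $f=f_1+f_2$, where the $f_l$ are regular and the $R_{f_l}$ have no zeros on the arcs.*

*Proof.* We first choose a model $r$ for $R_{f_1}$, continuous apart from poles. On an arc without poles of $f$, put $r=R_f/2$.

Consider an arc with first pole $q$. Let $s$ be a real local coordinate at $q$ which is positive before $q$. Put $r=R_f/2$ near the beginning of the arc and $r=sR_f$ near $q$, and keep $0<r<R_f$ in between. Just after $q$, the functions $r$ and $R_f$ have opposite signs. While this is still so, increase $|r|$ until $|r|>|R_f|+1$. From there on, keep this inequality and the sign of $r$. We can do so with $r$ meromorphic near the remaining poles of $f$ and near the end of the arc, by giving it poles of high order at those points. If the two arcs have a common end, choose the parity of the order there to fit the two signs.

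Neither $r$ nor $R_f-r$ vanishes on the arcs. Both are at least $c|z|^{-M_0}$ in modulus, for some $c>0$ and $M_0$. Define $f_0=f/2$ on a closed disc of radius slightly larger than $1$, and
$$f_0(p)=\tfrac12f(t^*)+(1/t^*-t^*)\,r(p)\qquad\text{on the arcs}.$$
Apply Theorem 2.2 to the union of this disc and the closed arcs. For the points $q_j$ take $t=0$, the poles on the arcs, and the far ends, and take $M$ large. The approximant $f_1$ vanishes at $0$ and satisfies
$$|R_{f_1}-R_f/2|\le C\varepsilon\ \text{ on }[-2,2],\qquad |R_{f_1}-r|\le C\varepsilon|z|^{-M_0}\ \text{ on the arcs}.$$
Near the edges these bounds follow from Cauchy's estimates. For small $\varepsilon$, the functions $f_1$ and $f_2=f-f_1$ have the required properties. ∎

**Lemma 6.2.** *If $f$ is regular and $R_f$ has no zeros on the arcs, then every sufficiently high stripping of $f$ is reduced.*

*Proof.* Write $f_0=f$ and $f_n=c_n/(z-a_n-f_{n+1})$. Put $E_n=f_n(1)$, so that
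$$0<E_{n+1}=2-a_n-c_n/E_n<4.$$
For $p\in\gamma_+$ let $\xi_n=f_n(p)$ and $\eta_n=f_n(t^*)\in(0,E_n)$. Define the open sets
$$U_n=\{p\in\gamma_+: E_n<\xi_n<\infty\}.$$
If $\xi_n\notin[0,E_n]$, the value $\infty$ being allowed, then $c_n/\xi_n<c_n/E_n$, and so $p\in U_{n+1}$. In particular the sets $U_n$ increase. The set $U_0$ contains an initial segment of $\gamma_+$.

For finite values we have
$$\xi_n-\eta_n=\frac{\xi_n\eta_n}{c_n}(\xi_{n+1}-\eta_{n+1}),\qquad E_n-\eta_n=\frac{E_n\eta_n}{c_n}(z-2+E_{n+1}-\eta_{n+1}).$$
Put $\Pi_n=\prod_{j<n}E_j\eta_j/c_j$. The second identity gives $(z-2)\sum_{n\ge1}\Pi_n\le E_0$, so $\Pi_n\to0$ at each $p$. If $n\ge1$ and $p\notin U_{n+1}$, then $\xi_j\in[0,E_j]$ for all $j\le n$. The first identity then gives
$$|\xi_0-\eta_0|\le4\Pi_n. \tag{6.1}$$

By hypothesis $\xi_0\ne\eta_0$, so the $U_n$ cover $\gamma_+$. Near the far end, $\Pi_n=O(z^{-n})$, whereas the nonzero meromorphic function $\xi_0-\eta_0$ vanishes to at most finite order. By (6.1), some $U_n$ contains a final segment. Compactness now gives $U_n=\gamma_+$ for large $n$. Then $f_{n+1}-z=-a_n-c_n/f_n$ is bounded on $\gamma_+$. ∎

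**Corollary 6.3.** *Let $h\in\mathcal N$ be regular. Suppose that $R_h$ has a real pole on each side of $[-2,2]$, and is positive between the nearest two. Then $h\in\mathcal K$.*

*Proof.* The surface of $\mathbb C(t,h)$ is an escaping frame whose arcs are $1<\pm t<\infty$. Every real meromorphic function on it gives an element of $\mathcal N$. Split $h$ by Lemma 6.1, and strip both summands until they are reduced. Corollary 5.2 applies to the reduced functions. Undoing a stripping preserves membership in $\mathcal K$. ∎

## 7. Subordination

On a general frame, $z$ may have critical points on the arcs, and the arcs may end at different points. We remove both difficulties by a change of variable of the form $z=\omega+\phi(\omega)$. If $\phi=K_\lambda$, this equation says that $\omega=1/G_\sigma$, where $\sigma=\lambda\vdash\sigma$. In the terminology of [13], $\sigma$ is the s-free convolution of $\lambda$ with itself.

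**Proposition 7.1.** *Let $f_1,f_2$ be reduced functions on an escaping frame. Let $g$ be a regular function on it, with $g/z$ bounded on the arcs. Then there exist $\varepsilon>0$, nonzero functions $h_1,h_2,\phi\in\mathcal K$, and a germ $\omega=z+O(1/z)$ at infinity such that*
$$f_l=h_l(\omega),\qquad z=\omega+\phi(\omega)+\varepsilon g. \tag{7.1}$$

*Proof.* Choose $\rho>1$ so close to $1$ that the following conditions hold, together with their reflections.

* The coordinate disc contains $|t|\le\rho^2$, and $f_1,f_2,g$ are holomorphic there.
* The functions $\tau\mapsto f_l(\rho\tau)$ are regular.
* Each of $f_1,f_2,z$ increases strictly on $[1,\rho^2]$, and on the rest of $\gamma_+$ is at least its value at $t=\rho^2$.

The last condition can be met because these functions exceed their edge values on $\gamma_+$ and tend to infinity at its end.

*Step 1: a new parametrization.* Let $X'=\{|\tau|\le\rho\}\cup\mathbb R\cup\{\infty\}$ and $Z=\{|t|\le\rho^2\}\cup O$. Define a continuous map $\Psi_0:X'\to Z$ as follows. On the disc it is $t=\rho\tau$. As $\tau$ runs through $[\rho,\rho^2]$, it moves monotonically along the rest of $\gamma_+$ and slightly past its end. It behaves in the same way on $[-\rho^2,-\rho]$. On the remainder of the real circle it is any path in $O$ which closes up.

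We claim that $\Psi_0$ is a uniform limit of real algebraic maps $\Psi$ into the frame, holomorphic near $X'$, which agree with $\Psi_0$ up to $O(\tau^3)$ at $0$.

Remove from the frame a finite symmetric set disjoint from $Z$, and embed the rest as a smooth affine curve by real functions $y=(y_0,\dots,y_n)$. By Theorem 2.2, we may take for $y_0$ a large multiple of a function close to $t$ on the disc. Then $\sum(dy_i)^2$ does not vanish on the disc. It does not vanish on $O$ either, since the $y_i$ are real there. The inverse function theorem shows that the equation
$$\sum_i(w_i-y_i(p))\,dy_i(p)=0$$
defines a holomorphic retraction $w\mapsto p$ from a neighbourhood of $y(Z)$ to the curve. This retraction is real and algebraic. Approximate $y\circ\Psi_0$ by real rational functions, using Theorem 2.2 on the sphere with interpolation at $0$, and compose with the retraction. This proves the claim.

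*Step 2: admissibility in the new variable.* Put
$$\omega=(\tau+1/\tau)/\rho,\qquad h_l=f_l\circ\Psi,\qquad \phi_0=z\circ\Psi-\omega.$$
The functions $h_l$ and $\phi_0$ belong to $\mathcal N$ in the variable $\tau$ and vanish at $0$. On the disc they are close to $f_l(\rho\tau)$ and $(\rho-1/\rho)\tau$, respectively. Fix $1<\rho'<\rho$. If $\Psi$ is close enough to $\Psi_0$, these functions are regular, and their quotients (2.2) are positive for $1\le\tau\le\rho'$.

Let $\tau_+<\rho^2$ be the first value of $\tau>1$ at which $\Psi$ reaches the end of $\gamma_+$. Fix $\rho<\rho''<\rho\rho'$. For $\rho'\le\tau<\tau_+$, the point $\Psi(\tau)$ lies on $\gamma_+$ beyond $t=\rho''$. The point $\Psi(1/\tau)$ is close to $t=\rho/\tau\in[1/\rho,\rho]$. On this last interval each $F\in\{f_1,f_2,z\}$ is at most $F(\rho)<F(\rho'')$. Therefore
$$F(\Psi(\tau))>F(\Psi(1/\tau)).$$
Since $\omega(\tau)=\omega(1/\tau)$, it follows that $R_{h_l}$ and $R_{\phi_0}$ are positive up to $\tau_+$, where they have their first pole. The same holds on the left.

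The bound on $g/z$ gives $|R_{g\circ\Psi}|\le CR_{\phi_0}$ between the two poles. For small $\varepsilon$, Corollary 6.3 therefore applies to $h_1$, $h_2$ and $\phi=\phi_0-\varepsilon\,g\circ\Psi$. They belong to $\mathcal K$ as functions of $\rho\omega$, and hence as functions of $\omega$. ∎

## 8. Characterization of periodic laws

For a regular law $\mu$, the functions $G_\mu$ and $k_\mu$ are both regular. If they are algebraic, they define the same frame.

**Theorem 8.1.** *Let $\mu$ be a probability measure with density (1.4).*

*(a) The law $\mu$ is one of the laws of an irreducible system if and only if $G_\mu$ is algebraic, its arcs escape, and $R_{G_\mu}$ is positive and bounded on them.*

*(b) The law $\mu$ is one of the laws of an eventually irreducible system if and only if $G_\mu$ is algebraic, its arcs escape, and $k_\mu$ is admissible.*

*(c) Assume that $G_\mu$ is algebraic and that its arcs escape. Then $\mu$ is periodic if and only if $k_\mu$ is admissible.*

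*Proof.* Necessity follows from Theorem 3.2 and (2.4), applied to $G_\mu$ in (a) and to $k_\mu$ in (b) and (c). Sufficiency in (c) follows from (b).

For sufficiency in (b), we first arrange that the arcs have different ends. If their ends coincide, take a real meromorphic function $\sigma$ with $|\sigma|<1$ near $\overline{\mathbb D}$ and exactly one pole on $O$, a simple one. The function $\zeta=(\sigma-i)/(\sigma+i)$ has modulus one and winding number $\pm1$ on $O$. Pass to the surface of $\sqrt\zeta$, with the conjugation $\sqrt\zeta\mapsto1/\overline{\sqrt\zeta}$. The disc and the arcs lift to it. The circle $O$ is replaced by its connected double cover, so the two ends are now different.

Split $k_\mu$ by Lemma 6.1. By Lemma 6.2, strip the two summands to reduced functions $f_1,f_2$. Apply Proposition 7.1 with $g=f_1+f_2$. Take a system $(u_i)$ in the variable $\omega$ which represents $h_1$, $h_2$ and $\phi$. By (7.1),
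$$\omega=z-\sum_j\alpha_ju_j,$$
where $\alpha_j>0$ whenever $j$ is leading for one of these three functions, and $\alpha_j=0$ otherwise. Hence
$$\frac1{u_i}=z-a_i-\sum_j(c_{ij}+\alpha_j)u_j.$$
In this system every type has all the leading types as children, so the system is irreducible. Undoing the strippings and adding a root gives $\mu$, and creates no further cycle. This proves (b).

For sufficiency in (a), strip $G_\mu$, at least once, to a reduced function $f$. Apply Proposition 7.1 with $f_1=f_2=f$ and $g=G_\mu$. Substitute $\omega=z-\phi-\varepsilon G_\mu$ in a system for $h_1$ and $\phi$, and adjoin the finite Jacobi chain leading from $G_\mu$ to $f$. Every old type now has $G_\mu$ and the leading types of $\phi$ as children. The chain leads from $G_\mu$ to the leading types of $h_1$. So the enlarged system is irreducible, and $G_\mu$ is one of its types. ∎

**Corollary 8.2.** *Let $R$ in (1.4) be rational. Then $\mu$ is periodic if and only if the rational function $R_{k_\mu}$ has no zero on the largest interval containing $[-2,2]$ on which it is finite. The law comes from an irreducible system if and only if $R$ is positive and bounded on $\mathbb R$. If $R$ is a polynomial, then $\mu$ is periodic if and only if $R$ has no real zero.*

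*Proof.* Here $G=G_\mu$ is rational in $t$, so the arcs are $1<\pm t<\infty$ and they escape. This gives the first two assertions. Let $R$ be a polynomial. On each arc we have $G(t)G(1/t)>0$ up to and including the first zero of $R$, if there is one. By (2.3), $R_{k_\mu}$ is finite there and has the same zeros as $R$. ∎

**Example 8.1.** For rational $0<\theta\le1/2$, let $G=t(1+t^2/2)^{-\theta}$. The function
$$\frac{tG'}{G}=1-\frac{\theta t^2}{1+t^2/2}$$
has positive real part on $\overline{\mathbb D}$ and is positive on $\mathbb R$. So $G$ is regular, and $R_G$ is positive and bounded on $\mathbb R$. These functions have arbitrarily high algebraic degree, and all of them solve irreducible systems (1.3).

**Example 8.2.** Let $\mu_\varepsilon$ have second free cumulant $1$, fourth free cumulant $\varepsilon$, and no other nonzero free cumulants (cf. [6]). Its Cauchy transform $w$ satisfies
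$$z=1/w+w+\varepsilon w^3.$$
For small $|\varepsilon|$ this defines a regular law on $[-b,b]$, where $b$ is the critical value near $2$. Indeed, $(z-\sqrt{z^2-b^2})/b$ is holomorphic and close to $w$ on $|w|\le2$, so it can be inverted near $\overline{\mathbb D}$.

Along $\gamma_+$, the function $w$ increases to infinity. If $\varepsilon\ge0$, then so does $z$, and $w=O(z)$. Thus $\mu_\varepsilon$ comes from an irreducible system. If $\varepsilon<0$, then $z\to-\infty$ along $\gamma_+$, while $k_{\mu_\varepsilon}=w+\varepsilon w^3$ has no pole on it. By Theorem 3.2(i), $\mu_\varepsilon$ is not periodic. Note that $\mu_\varepsilon\boxplus\mu_{-\varepsilon}$ is a semicircle law. So a law and one of its two free factors can be periodic while the other factor is not.

**Remark 8.1.** Among regular laws, one case is left undecided. It concerns systems which are not eventually irreducible, and algebraic laws whose arcs fail to escape although they satisfy Theorem 3.2(i). Our sufficiency proof also does not cover supports with several intervals, zeros of the density, or edges of higher order. The necessary conditions of Section 3 remain valid in those cases.
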